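# Training Nonsmooth Networks over Slow Links: Activation Quantization with Optimal Bit Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In pipeline-parallel training, machines exchange activations and their gradients, and slow networks force these vectors to be quantized. The convergence theorem for AQ-SGD (Wang et al., 2022) and its successors need Lipschitz gradients, which a ReLU does not have. We remove this assumption.

Our algorithm, DAQ-SGD, trains a pipeline of any depth whose stages are merely Lipschitz, with any contractive quantizer. It finds a $(\delta,\epsilon)$-Goldstein stationary point of the exact loss in $O(\delta^{-1}\epsilon^{-3})$ expected steps, the rate of uncompressed training. The number of steps does not depend on the dataset size, and the communication per step stays bounded as $\epsilon\to0$.

We also prove a matching lower bound. For $d$ parameters, activations of dimension $D$ and black-box stages, the communication complexity in high dimension is $\Theta(\delta^{-1}\epsilon^{-3}D\log d)$ bits, including the logarithm. Finally, when the stages are smooth, a simplified algorithm removes the dataset size from the AQ-SGD bound and sends a vanishing number of forward messages per step.

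## 1 Introduction

A model that is too large for one device can be cut into stages that run on different machines. Each training step then sends activations forward and activation gradients backward. Quantizing an activation is harder to analyze than quantizing a gradient, because the error passes through the later, non-linear stages and becomes a bias.

Wang et al. [1] control this bias with AQ-SGD, which quantizes the change in a sample's activation since its last visit. For $N$ samples and an unbiased quantizer with relative error $c_Q<\sqrt{1/2}$, their main theorem bounds the average squared gradient norm after $T$ steps by $O(N/\sqrt T)$. Clapping [2] removes the factor $N$ and the per-sample buffers. It obtains $O(T^{-1/3})$ when all messages are compressed, and $O(T^{-1/2})$ when a constant fraction are sent uncompressed.

Both analyses use the same implication: a small error in the activation causes a small error in the gradient. This fails for ReLU, max-pooling and the hinge loss. Uncompressed training of nonsmooth models has a sharp theory [3, 4], but we know of no corresponding rate with quantized activations. We therefore ask:

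- **Q1.** *Can a nonsmooth pipeline be trained at the uncompressed rate, with communication per step that does not grow with the length of training?*
- **Q2.** *How many bits does nonsmooth pipeline training require?*

**(Contribution 1)** We construct a gradient estimator that is exactly unbiased for a local average of the true loss, although every transmitted vector is quantized. It corrects backpropagation using loss *values*, which remain stable under quantization when gradients do not.

**(Contribution 2)** Using this estimator, DAQ-SGD attains the uncompressed rate with no smoothness assumption, for any depth and any $c_Q<1$ (Theorem 3.1). If the average loss is smooth, the same theorem gives $O(1/\sqrt T)$ without the factor $N$, even when the stages are nonsmooth.

**(Contribution 3)** We show that its bit count is optimal up to a constant factor in high dimension (Theorem 3.2). The lower bound allows arbitrary interaction, unlimited buffers and free backward messages.

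**(Contribution 4)** In the smooth setting of [1], we remove the $N$-dependent term from their bound, allow every $c_Q<1$, and use $o(1)$ forward messages per step (Proposition 3.3).

**Table 1.** Bounds on the squared stationarity measure. Only the dependence on $N$, $T$ and $\delta$ is shown. The logarithm $\mathcal L$ is defined in (3.2) and is bounded as $T\to\infty$.

| Algorithm | Must be smooth | Rate | Vectors per link and step |
|---|---|---|---|
| AQ-SGD [1] | loss and stages | $N/\sqrt T$ | 2, uncompressed forward on first visits |
| Clapping-FC [2] | loss and stages | $T^{-1/3}$ | 2, all compressed |
| Clapping-FU [2] | loss and stages | $T^{-1/2}$ | 2, a constant fraction uncompressed |
| Proposition 3.3 (two stages) | loss and stages | $T^{-1/2}$ | $1+o(1)$, all compressed |
| Theorem 3.1 | average loss only | $T^{-1/2}$ | $O(\mathcal L)$, all compressed |
| **Theorem 3.1** | **nothing** | $(\delta T)^{-2/3}$ (Goldstein) | $O(\mathcal L)$, all compressed |

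## 2 Overview and Problem Formulation

**Problem Formulation.** There are $K\ge2$ machines in a line and a distribution $\mathcal D$ on $N$ samples. Machine $i$ holds a stage $a_i$ and weights $x^{(i)}$, and $x=(x^{(1)},\dots,x^{(K)})\in\mathbb R^d$. Stages $1,\dots,K-1$ have outputs in $\mathbb R^D$, and stage $K$ outputs the loss. If link $i$ adds an error $u_i$, a forward pass computes

$$
y_i=a_i(\xi,y_{i-1},x^{(i)})+u_i\quad(i<K),\qquad F(\xi,x,u)=a_K(\xi,y_{K-1},x^{(K)}),
$$

where $y_0$ is empty. The objective is the exact loss

$$
f(x)=\mathbb E_{\xi\sim\mathcal D}\,F(\xi,x,0).
$$

The machines share a source of randomness, and local arithmetic is exact.

Let $\partial_\delta f(x)$ be the convex hull of the Clarke subdifferentials of $f$ over the closed ball of radius $\delta$ around $x$. This set is compact. Following [5, 3], we measure stationarity by

$$
\|\nabla f(x)\|_\delta=\min\{\|g\|:g\in\partial_\delta f(x)\}.
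$$

A point with $\|\nabla f(x)\|_\delta\le\epsilon$ is $(\delta,\epsilon)$-Goldstein stationary.

**Difficulties without Smoothness.** Goldstein stationarity tolerates perturbed weights, but a perturbed activation need not come from any nearby weights. For example, take

$$
a_1(x)=(x,0),\qquad a_2(s,s')=(s-|s'|)_+-(-s-|s'|)_+ .
$$

Then $f(x)=x$, so $\|\nabla f(x)\|_\delta=1$ everywhere. At $x=0$, however, any link error $(e,e')$ with $|e'|>|e|$ makes backpropagation return zero, no matter how small the error is.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants.
- $x_1$ is the initial model, and $\Delta>0$ is an upper bound on $f(x_1)-\inf f$.
- $Q$ is the quantizer, and a *message* is one output of $Q$.
- $m_i(\xi)$ is the buffer for sample $\xi$, held at both ends of link $i$. It starts at zero.

## 3 DAQ-SGD: Theoretical Analysis and Implementation

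### 3.1 DAQ-SGD Algorithm

DAQ-SGD (debiased AQ-SGD) uses two routines. In each, the sender holds $v\in\mathbb R^D$ and both ends hold a reference vector $m$.

- $\mathrm{Refine}(v,m,\tau)$. While $\|v-m\|>\tau$, the sender transmits $Q(v-m)$ and both ends add it to $m$. The result is the final $m$.
- $\mathrm{Blur}(v,m,\rho)$. First set $m\leftarrow\mathrm{Refine}(v,m,\rho/D)$. Both ends then generate independent points $\zeta_1,\zeta_2,\dots$, uniform in the centered ball of radius $\rho(1+1/D)$. The sender transmits, in unary, the first $k$ with $\|m+\zeta_k-v\|\le\rho$. The result is $m+\zeta_k$.

To count bits, we use the *grid version* of Refine. It sends a single vector, namely $v-m$ rounded to $(2\tau/\sqrt D)\mathbb Z^D$.

The constants $C_i,\Lambda,G$ and the parameters $r,\eta,M,n,\gamma$ below are specified in Section 3.2. Put $\rho_i=\eta/(KC_i)$ and $b=r/\sqrt d$.

**Algorithm 1: gradient estimate at a point $p$**

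1. *Perturb.* Draw $\xi\sim\mathcal D$. Draw $z\in[-b,b]^d$ with independent coordinates of density $b^{-1}\cos^2(\pi z_l/(2b))$. Set $w=p+z$ and $S_l=(\pi/b)\tan(\pi z_l/(2b))$.
2. *Forward.* For $i=1,\dots,K-1$, set $y_i=\mathrm{Blur}(a_i(\xi,y_{i-1},w^{(i)}),m_i(\xi),\rho_i)$ and $m_i(\xi)\leftarrow y_i$. Let $F_0$ be the resulting loss.
3. *Backward.* Use the Jacobians of line 2, and set $h_K=1$. For $i=K,\dots,1$, set $\tilde g^{(i)}=(\partial_xa_i)^\top h_i$. If $i>1$, also set
$$h_{i-1}=\mathrm{Blur}\Big((\partial_ya_i)^\top h_i,\ 0,\ \frac{GC_{i-1}}{2\Lambda K}\Big).$$
4. *Correct.* Independently draw $J\in\{0,1,\dots\}$ with $\Pr(J\ge j)=2^{-j}$, and put $y_i^0=y_i$. For $j=1,\dots,J$, run the forward pass
$$y_i^j=\mathrm{Refine}\big(a_i(\xi,y^j_{i-1},w^{(i)}),\ y_i^{j-1},\ 2^{-j}\rho_i\big),$$
and call its loss $F_j$. Machine $K$ rounds $Z=\sum_{j=1}^J2^j(F_j-F_{j-1})$ without bias to $\hat Z\in\{\pm3\eta J\}$ and broadcasts the sign.
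5. Return $g=\tilde g+\hat ZS$. Each machine computes its own block.

**Update Rules.** We accumulate the estimates in a momentum vector $s$ and reset it from time to time. The steps between two resets form a *window*. A window of $M$ steps is *full*.

**Algorithm 2: DAQ-SGD**

Set $s=0$. For $t=1,2,\dots$, until $n$ full windows are complete:

1. Set $x_{t+1}=x_t-\gamma s$, and draw $p_t$ uniformly from the segment $[x_t,x_{t+1}]$.
2. Obtain $g_t$ from Algorithm 1 at $p_t$, and set $s\leftarrow s+g_t$.
3. Close the window and reset $s=0$ if the window has $M$ steps, or if
$$\sum_{i=1}^K\Big\lfloor \frac{K\|s^{(i)}\|^2}{8G^2M}\Big\rfloor\ge K.$$

Output the first iterate $\hat x$ of a uniformly chosen full window.

### 3.2 Theoretical Analysis

**Assumptions.**

- **(A1: Lipschitz stages)** For each sample, $a_i$ is $\lambda_i$-Lipschitz in its weights. For $i\ge2$, it is also $\ell_i$-Lipschitz in its input, with $\ell_i>0$. Put $C_i=\prod_{j>i}\ell_j$ and $\Lambda^2=\sum_iC_i^2\lambda_i^2$.
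- **(A2: Second moment)** For some $0<G\le\Lambda$ and almost every $(x,u)$, we have $\mathbb E_\xi\|\nabla_xF(\xi,x,u)\|^2\le G^2$.
- **(A3: Quantizer)** For some $c_Q<1$ and all $v$, we have $\mathbb E\|Q(v)-v\|\le c_Q\|v\|$. Each call uses fresh randomness, and $Q$ may be biased.

A1 implies A2 with $G=\Lambda$, so A2 is no further restriction. Its purpose is to confine the worst-case constant $\Lambda$ to a logarithm. Let $R$ be the largest value of $C_i\|y_i\|$, over all links and samples, in an exact pass at $x_1$.

**Theorem 3.1.** *Assume A1–A3. Let $\delta>0$ and $0<\epsilon\le\min\{G,\Delta/\delta\}$, and set*

$$
r=\min\Big\{\frac\delta2,\frac\Delta G\Big\},\quad \eta=\frac{Gr}{33d},\quad M=\Big\lceil\frac{56G^2}{\epsilon^2}\Big\rceil,\quad n=\Big\lceil\frac{8\Delta\sqrt M}{G\delta}\Big\rceil,\quad\gamma=\frac{\Delta}{G^2Mn}.
$$

*Then DAQ-SGD takes at most $T=3Mn\asymp\Delta G^2/(\delta\epsilon^3)$ steps in expectation, and*

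$$
\mathbb E\|\nabla f(\hat x)\|_\delta^2\le\epsilon^2\lesssim\Big(\frac{\Delta G^2}{\delta T}\Big)^{2/3}.\tag{3.1}
$$

*In expectation, each link carries $O(T\mathcal L/(1-c_Q))$ messages and control bits, where*

$$
\mathcal L=\ln\frac{KDd\Lambda}{G}+\ln\Big(1+\frac{N\epsilon}{G}\Big(1+\frac R\Delta\Big)\Big).\tag{3.2}
$$

*With the grid version, each link carries $O(TD\mathcal L)$ bits in expectation.*

Appendix A contains the proof. Its main idea is as follows. Blur makes each link error independent of the weights, so backpropagation differentiates an actual function, $F(\xi,\cdot,u)$. This function is within $\eta$ of the true sample loss, although its gradient may be far away. Integration by parts in $z$ rewrites the missing gradient as the missing *value* times $S$, and line 4 estimates that value without bias.

The precision $\eta$ therefore affects only the variance, and it need not shrink with $\epsilon$. Moreover, activations move by an amount proportional to $r$ between visits. The buffers thus make the cost depend on $r/\eta=33d/G$, which is free of both $\delta$ and $\epsilon$.

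**Tightness.** The number of steps matches the rate of [4], which is optimal for a general stochastic gradient oracle. We now show that the number of bits is optimal as well.

A *$(q,B)$-protocol* for $K=2$ has the following form.

- Machine 1 knows its own stage completely.
- Machine 2 accesses its stage through at most $q$ queries. A query is any triple $(\xi,y,x^{(2)})$. The answer is the value of $a_2$ there, and its gradient if it exists.
- Machine 2 reads at most $B$ bits from Machine 1. Its actions, including its part of the output, are determined by these bits, the answers and the shared randomness.
- Rounds, memory, other computation and messages from Machine 2 to Machine 1 are unrestricted.

**Theorem 3.2.** *There are absolute constants $c_*,C_*>0$ with the following property. Put $T_*=\Delta G^2/(\delta\epsilon^3)$. Let $q\ge1$, $D\ge3$ and*

$$
C_*\le\frac{\Delta}{\delta\epsilon}\le\frac{G^2}{\epsilon^2},\qquad d\ge C_*T_*\ln^2(qT_*),\qquad d^{D/40}\ge qT_* .
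$$

*Consider the two-stage instances with dimensions $d$ and $D$, initial gap at most $\Delta$, $\Lambda\le G$, $N\le G^2/\epsilon^2$ and $R\le C_*G\delta$. If a $(q,B)$-protocol outputs a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $1/2$ on each of them, then*

$$
B\ge c_*\,\frac{\Delta G^2}{\delta\epsilon^3}\,D\ln d .
$$

Appendix B contains the proof. On these instances we may take $\Lambda=G$, and then $\mathcal L\lesssim\ln d$ whenever $D\le d$. Run the grid version at accuracy $\epsilon/2$, and abort if its bits or queries exceed eight times the bounds on their expectations. By Markov's inequality it succeeds with probability at least $1/2$, with $q\lesssim T_*$ and $B\lesssim T_*D\ln d$.

Suppose, then, that $\Delta/(\delta\epsilon)$ lies in the stated range, that $80\le D\le d$, and that $d$ exceeds a large constant times $T_*\ln^2T_*$. With this query budget, or any larger one allowed by Theorem 3.2, the communication complexity is

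$$
\Theta\Big(\frac{\Delta G^2}{\delta\epsilon^3}\,D\log d\Big)\ \text{bits}.
$$

In particular, such a protocol cannot finish in $O(T_*)$ steps while sending $o(\log d)$ bits per activation entry per step.

**Smooth losses.** If $\nabla f$ is $L_f$-Lipschitz, then $\|\nabla f(x)\|\le\|\nabla f(x)\|_\delta+L_f\delta$. For $\epsilon\le\min\{G,\sqrt{L_f\Delta}\}$, taking $\delta=\epsilon/L_f$ in Theorem 3.1 gives

$$
\mathbb E\|\nabla f(\hat x)\|^2\lesssim G\sqrt{L_f\Delta/T}.
$$

If the stages are smooth too, as in [1], the perturbation and the correction are unnecessary. Let *lazy AQ-SGD* be two-stage SGD that uses $m_1(\xi)\leftarrow\mathrm{Refine}(a_1(\xi,x^{(1)}),m_1(\xi),\tau)$ as its activation and quantizes the backward gradient once. It sends no forward message when the buffer is already within $\tau$.

**Proposition 3.3.** *Let $K=2$ and assume A1, together with the following.*

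- *$a_1$ is differentiable, $\nabla a_2$ is $L_2$-Lipschitz, and $\nabla f$ is $L_f$-Lipschitz.*
- *The exact sample gradient has variance at most $\sigma^2$.*
- *$Q$ is unbiased, and $\mathbb E\|Q(v)-v\|^2\le c_Q^2\|v\|^2$ with $c_Q<1$.*

*Put $\bar\sigma^2=\sigma^2+(c_Q\lambda_1\ell_2)^2$ and*

$$
\mathcal E=\frac{L_f\Delta}{T}+\bar\sigma\sqrt{\frac{L_f\Delta}T},\qquad\gamma=\min\Big\{\frac1{L_f},\sqrt{\frac{\Delta}{L_f\bar\sigma^2T}}\Big\},\qquad\tau=\frac{\sqrt{\mathcal E}}{(1+\lambda_1)L_2}.
$$

*Then lazy AQ-SGD satisfies $\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\le7\mathcal E$. Its expected number of forward messages per step is at most*

$$
\frac2{1-c_Q}\ln\Big(1+\frac N\tau\Big(2\gamma\lambda_1^2\ell_2+\frac R{\ell_2T}\Big)\Big).
$$

Appendix C contains the proof. The theorem of [1] states a first-moment condition on $Q$, but its proof also bounds squared errors. Since $\mathcal E\lesssim(L_f\Delta+\bar\sigma^2)/\sqrt T$, we recover their bound with its $N$-dependent term deleted. For a fixed problem with $\bar\sigma>0$, the number of forward messages per step is $O(NT^{-1/4})$.

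### 3.3 Implementation Costs

**Storage.** DAQ-SGD keeps the per-sample buffers of AQ-SGD. Each machine also stores a constant number of vectors of the size of its weights or activations.

**Computation.** Since $\mathbb EJ=1$, a step uses one backward pass and two forward passes on average. The reset test passes an integer, capped at $K$, along the pipeline and returns one bit. No real number is sent exactly, even in the first epoch.

## 4 Related Work

**Activation compression.** The closest results are [1] and [2], and our buffers are those of [1]. The bounds of [2] contain powers of the inverse contraction gap that grow with the depth. In Theorem 3.1, $1/(1-c_Q)$ appears once, in the message count. EF-VFL [6] analyzes error feedback for smooth split networks. TAH-Quant [7] assumes smoothness and a relative bound on the gradient error caused by quantization. SplitCom [8] skips activations that have changed little, and Proposition 3.3 uses the same idea.

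**Nonsmooth nonconvex optimization.** Evaluating the gradient at a random point of the step is due to Zhang et al. [3]. Algorithm 2 is a variant of the method of Cutkosky, Mehta and Orabona [4], with clipping replaced by a reset test that needs few bits. The uncompressed rate is theirs. Zhang, Xiao and Liu [9] study compression in nonsmooth decentralized optimization, where workers compute their own subgradients. The lower bounds in [4, 10] concern oracle calls rather than bits. Hiding random directions in a chain is a standard lower-bound technique [11]. We add keys that tie each direction to one precisely transmitted activation.

**Ingredients of the estimator.** Repeated compression of a residual appears in [12]. Blur is a form of rejection-sampled channel simulation [13, 14], and Hegazy et al. [15] use exact error distributions for randomized smoothing of weights. Adding a score-function term to the gradient of a surrogate is the principle of LAX [16]. Random truncation is due to McLeish [17] and to Rhee and Glynn [18], and [19] applies multilevel debiasing to gradient compressors. Our contribution is to combine these tools across nonsmooth stages and to determine the resulting communication cost.

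## 5 Conclusion

Activation quantization does not need smoothness. Lipschitz pipelines can be trained at the uncompressed rate with bounded communication per step. In high dimension the cost is of order $\log d$ bits per activation entry, and no black-box protocol improves the total by more than a constant factor.

## A Proof of the Main Theorem

We first analyze the two routines, then the estimator, and finally the outer loop.

**Lemma A.1.** *Let $\Psi(e)=\ln(1+e/\tau)$. Let $e_0$ and $e_{\rm end}$ be the initial and final errors of $\mathrm{Refine}(v,m,\tau)$.*

1. *The expected number of messages is at most $\frac2{1-c_Q}\big(\Psi(e_0)-\mathbb E\Psi(e_{\rm end})\big)$.*
2. *The grid version has $e_{\rm end}\le\tau$ and uses $O(D(1+\Psi(e_0)))$ bits.*
3. *Conditionally on the past, $\mathrm{Blur}(v,m,\rho)-v$ is uniform in the centered ball of radius $\rho$. The transmitted index has mean less than $3$.*

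*Proof.* (1) Suppose the current error is $e>\tau$, and let $e'$ be the next error. By A3 and Jensen's inequality,

$$
\mathbb E\Psi(e')-\Psi(e)\le\ln\frac{1+c_Qe/\tau}{1+e/\tau}\le\ln\frac{1+c_Q}2\le-\frac{1-c_Q}2.
$$

Thus $\Psi(\text{error})$ plus $(1-c_Q)/2$ times the number of messages sent is a nonnegative supermartingale. It follows that the loop ends almost surely, and Fatou's lemma gives the bound.

(2) Each coordinate has rounding error at most $\tau/\sqrt D$. The transmitted integers satisfy $D^{-1}\sum_l|k_l|\le e_0/(2\tau)+1/2$. Encode each one by a prefix code of length $O(1+\ln(1+|k_l|))$, and use concavity of the logarithm.

(3) After Refine, the ball of radius $\rho$ around $v$ lies inside the ball of radius $\rho(1+1/D)$ around $m$. The accepted point is therefore uniform in the smaller ball. Each trial succeeds with probability $(1+1/D)^{-D}>1/3$. ∎

Write $|u|=\sum_{i<K}C_i\|u_i\|$. Consider two passes on the same sample, with arguments $(x,u)$ and $(x',u')$. Let $o_i,o_i'$ be the stage outputs before the link errors are added. Since $C_{i-1}=\ell_iC_i$, induction on $i$ gives

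$$
C_i\|o_i-o_i'\|\le\sum_{j\le i}C_j\lambda_j\|x^{(j)}-x'^{(j)}\|+\sum_{j<i}C_j\|u_j-u_j'\|.
$$

By Cauchy–Schwarz,

$$
\max\big\{C_i\|o_i-y_i'\|,\ |F(\xi,x,u)-F(\xi,x',u')|\big\}\le\Lambda\|x-x'\|+|u|+|u'|.\tag{A.1}
$$

By A2, the function $\mathbb E_\xi F(\xi,\cdot,u)$ is $G$-Lipschitz for almost every $u$. Letting $u\to0$ shows that $f$ is $G$-Lipschitz.

Define $f_r(p)=\mathbb Ef(p+z)$, with $z$ as in Algorithm 1. Since $z$ has a density and $\|z\|\le r$, the function $f_r$ is continuously differentiable and

$$
\nabla f_r(p)=\mathbb E\nabla f(p+z)\in\partial_rf(p),\qquad f_r(x_1)-\inf f_r\le\Delta+Gr\le2\Delta.\tag{A.2}
$$

**Lemma A.2.** *For every $p$ and every state of the buffers, Algorithm 1 is well defined almost surely and satisfies $\mathbb Eg=\nabla f_r(p)$ and $\mathbb E\|g\|^2\le4G^2$.*

*Proof.* *Forward pass.* By Lemma A.1(3), the errors $u_i$ of line 2 are independent, uniform in their balls, and independent of $(\xi,z)$. Also $|u|\le\eta$.

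Given $\xi$, the argument $(y_{i-1},w^{(i)})$ of each stage has a density. By Rademacher's theorem, every stage is almost surely differentiable at its argument. The chain rule therefore applies, and exact backpropagation would return $\nabla_xF(\xi,w,u)$.

*Backward pass.* Line 3 applies fixed linear maps and adds conditionally centered errors. Hence

$$
\mathbb E[\tilde g\mid\xi,z,u]=\nabla_xF(\xi,w,u).\tag{A.3}
$$

Let $h_i^*$ be the exact backward vectors, so that $\|h_i^*\|\le C_i$. Each link increases $\|h_i-h_i^*\|/C_i$ by at most $G/(2\Lambda K)$. Consequently

$$
\|h_i-h_i^*\|\le\frac{GC_i}{2\Lambda},\qquad\|\tilde g-\nabla_xF(\xi,w,u)\|\le\frac G2.\tag{A.4}
$$

*Correction.* Pass $j$ has link errors $u^j$ with $|u^j|\le2^{-j}\eta$. By (A.1), $|F_j-F(\xi,w,0)|\le2^{-j}\eta$ for all $j\ge0$. Thus $2^j|F_j-F_{j-1}|\le3\eta$. In particular $|Z|\le3\eta J$, so the rounding is well defined.

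Generate all passes $j\ge1$ in advance, independently of $J$. Averaging over $J$ and the rounding gives an absolutely convergent telescoping series, so

$$
\mathbb E[\hat Z\mid\xi,z,u]=F(\xi,w,0)-F(\xi,w,u).\tag{A.5}
$$

The density $\mu$ of $z$ vanishes on the boundary of the cube, and $S=-\nabla\ln\mu$. For every Lipschitz function $\varphi$, integration by parts in each coordinate gives

$$
\mathbb E[\varphi(p+z)S]=\mathbb E\nabla\varphi(p+z).
$$

Since $(\xi,u)$ is independent of $z$, we may apply this to $\varphi=F(\xi,\cdot,0)-F(\xi,\cdot,u)$. Together with (A.3) and (A.5), it yields $\mathbb Eg=\mathbb E\nabla_xF(\xi,w,0)=\nabla f_r(p)$.

*Second moment.* Direct calculation gives $\mathbb ES_l^2=\pi^2/b^2$ and $\mathbb EJ^2=3$. Since $J$ and $z$ are independent,

$$
\mathbb E\|\hat ZS\|^2=27\eta^2\,\frac{\pi^2d^2}{r^2}\le\frac{G^2}4.
$$

Now A2, (A.4) and Minkowski's inequality give $(\mathbb E\|g\|^2)^{1/2}\le G+G/2+G/2$. ∎

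**Proof of Theorem 3.1.** Let $s_t$ be the momentum at the start of step $t$, and let $\mathbb E_t$ denote expectation given the history before that step. Let $T'$ be the number of steps taken.

*Step lengths.* If the inequality in the reset test holds, then $\|s\|^2\ge8G^2M$. If it fails, then $\|s\|^2<16G^2M$. Hence $\|s_t\|\le4G\sqrt M$ for all $t$, and every step has length at most

$$
\beta:=\frac{4\Delta}{Gn\sqrt M}\le\min\Big\{\frac\delta{2M},\frac r{\sqrt M}\Big\}.\tag{A.6}
$$

Here we used the definition of $n$, and the bound $n\ge4$, which follows from $\epsilon\le\Delta/\delta$.

*Number of steps.* By Lemma A.2 and the choice of $p_t$,

$$
\mathbb E_t\langle g_t,s_t\rangle=\int_0^1\langle\nabla f_r(x_t-\alpha\gamma s_t),s_t\rangle\,d\alpha=\frac{f_r(x_t)-f_r(x_{t+1})}\gamma.
$$

Therefore

$$
\mathbb E_t\|s_t+g_t\|^2-\|s_t\|^2\le\frac2\gamma\big(f_r(x_t)-f_r(x_{t+1})\big)+4G^2.
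$$

Let $T_k=\min\{T',k\}$. Let $\Sigma_k$ be the sum of $\|\sum_{t\in W}g_t\|^2$ over the windows $W$ up to time $T_k$, including an unfinished one. The event $\{t\le T_k\}$ is determined before step $t$. Summing the last inequality and using (A.2) gives

$$
\mathbb E\Sigma_k\le\frac{4\Delta}\gamma+4G^2\,\mathbb ET_k=4G^2(Mn+\mathbb ET_k).
$$

A closed window that is not full has fewer than $M$ steps and contributes at least $8G^2M$ to $\Sigma_k$. There are at most $n$ other windows. Thus $T_k\le Mn+\Sigma_k/(8G^2)$. Combining the two bounds gives

$$
\mathbb ET_k\le3Mn,\qquad\mathbb E\Sigma_k\le16G^2Mn.
$$

Letting $k\to\infty$ shows that $\mathbb ET'\le T$. By Fatou's lemma, the second bound also holds for the complete run.

*Stationarity.* The errors $e_t=g_t-\nabla f_r(p_t)$ satisfy $\mathbb E_te_t=0$ and $\mathbb E_t\|e_t\|^2\le4G^2$. The window containing step $t$ is determined before that step. Expanding squares as above, the cross terms vanish, so

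$$
\mathbb E\sum_W\Big\|\sum_{t\in W}e_t\Big\|^2\le4G^2\,\mathbb ET'\le12G^2Mn.
$$

By (A.6), every $p_t$ in a window lies within $\delta/2$ of the first iterate of that window. By (A.2) and $r\le\delta/2$, the window average of $\nabla f_r(p_t)$ belongs to $\partial_\delta f$ at that iterate. Hence

$$
\mathbb E\|\nabla f(\hat x)\|_\delta^2\le\frac1{nM^2}\,\mathbb E\sum_{W\text{ full}}\Big\|\sum_{t\in W}(g_t-e_t)\Big\|^2\le\frac{2(16+12)G^2}M\le\epsilon^2.
$$

*Communication.* Fix a link. By Lemma A.1, it suffices to bound the expected sum of $1+\ln(1+X)$ over the calls to Refine, where $X$ is the initial error divided by the tolerance.

In line 3 of Algorithm 1, (A.4) gives $X\le4KD\Lambda/G$. In line 4, (A.1) gives $X\le3K$, and there is one call per step in expectation. These calls contribute $O(T\mathcal L)$.

For line 2, let $t'$ be the previous visit to the sample drawn at step $t$, with $t'=0$ on a first visit. Put $p_0=x_1$, so that $\|p_t-p_{t'}\|\le2\beta(t-t')$. By (A.1),

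$$
X_t\le\frac{KD}\eta\Big(2\Lambda r+2\eta+2\Lambda\beta(t-t')+R\,\mathbf 1\{t'=0\}\Big).
$$

For each sample, the gaps $t-t'$ sum to at most $T'$. Hence $\mathbb E\sum_{t\le T'}X_t\le TA$, where

$$
A=\frac{KD}\eta\Big(2\Lambda r+2\eta+2\Lambda\beta N+\frac{NR}T\Big)\lesssim\frac{KDd\Lambda}G\Big(1+\frac N{\sqrt M}\Big(1+\frac R\Delta\Big)\Big).
$$

The last step uses (A.6) and $GrT\ge\Delta M$, which holds for both possible values of $r$. Since $\ln(1+X)\le\ln(1+A)+X/A$, line 2 also contributes $O(T\mathcal L)$.

The control bits are one continuation flag per message and $O(\log K)$ further bits per step in expectation. They fit within the same bounds. ∎

## B Proof of the Lower Bound

The symbols $m,n,h,t,\rho,o_j$ and $S$ have new meanings in this section. We first work with Goldstein radius $1$ and rescale at the end.

The weights of Machine 2 form $n$ groups, each with one block per sample. Each block has a hidden target, which is revealed only when the activation matches a key. The single weight of Machine 1 is a clock that selects the keys it outputs. Stationarity will require more than half of all the keys.

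### B.1 Construction

Let $H=1000$, and take integers $2\le n\le N$ and $m\ge10^{20}$. Put

$$
\kappa=m^{-1/4},\qquad h=H/\sqrt N,\qquad\rho=2h\kappa,\qquad D'=\lfloor(D-1)/2\rfloor.
$$

The samples $i=1,\dots,N$ are equally likely. Machine 1 holds $t\in\mathbb R$. Machine 2 holds blocks $x_{ji}\in\mathbb R^m$ for $j\le n$ and $i\le N$, and $x_j=(x_{ji})_i$ denotes group $j$. All weights start at zero. Each pair $(j,i)$ has a unit vector $v_{ji}\in\mathbb R^m$ and a key $k_{ji}\in\mathbb R^{D'}$ with $\|k_{ji}\|\le H$.

**Blocks.** For $z\in\mathbb R^m$, define

$$
\phi_0(z)=\sqrt{\|z\|^2+h^2},\qquad\phi_{ji}(z)=\|z-hv_{ji}\|,
$$

$$
\bar\phi_{ji}=\operatorname{median}(\phi_{ji}-\rho,\ \phi_0,\ \phi_{ji}+\rho),\qquad\psi_{ji}=\phi_{ji}-\bar\phi_{ji}.
$$

The function $\bar\phi_{ji}$ is nonnegative and $1$-Lipschitz, and $|\psi_{ji}|\le\rho$. We have $\phi_{ji}^2-\phi_0^2=-2h\langle v_{ji},z\rangle$ and $\phi_0(z)>\|z\|$. So if $|\langle v_{ji},z\rangle|\le\kappa\|z\|$, then $|\phi_{ji}(z)-\phi_0(z)|<\rho$. This proves

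$$
|\langle v_{ji},z\rangle|\le\kappa\|z\|\quad\Longrightarrow\quad\bar\phi_{ji}=\phi_0\text{ near }z\ \text{ and }\ \phi_{ji}(z)>h/2.\tag{B.1}
$$

**Groups.** Let

$$
U_j=\frac1{\sqrt N}\sum_i\phi_{ji}(x_{ji}),\qquad\bar U_j=\frac1{\sqrt N}\sum_i\bar\phi_{ji}(x_{ji}).
$$

Both functions are $1$-Lipschitz, and $|U_j-\bar U_j|\le2H\kappa$. The function $U_j$ is convex and vanishes at $x_j^*=(hv_{ji})_i$, which has norm $H$. Set $U_0=\bar U_0=0$ and $U_{n+1}=\bar U_{n+1}=H$.

**Clock.** Let $I_j=[(j-1)H,jH]$ for $1\le j\le n$. Let $I_0=(-\infty,0]$ and $I_{n+1}=[nH,\infty)$. Writing $[\cdot]_0^1$ for clipping to $[0,1]$, define for $1\le j\le n$

$$
\chi_j(t)=\Big[\frac tH-j+1\Big]_0^1,\qquad\omega_j(t)=\Big[2-\frac{8\operatorname{dist}(t,I_j)}H\Big]_0^1,
$$

$$
o_j(x)=\Big[4-\frac{8\min\{\bar U_{j-1},\bar U_j,\bar U_{j+1}\}}H\Big]_0^1.
$$

At most two of the $\omega_j$ are nonzero near any $t$. The *gate* $o_j$ equals $1$ if the minimum is at most $3H/8$, and equals $0$ if it is at least $H/2$.

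**Stages.** The first stage outputs $a_1(i,t)=(t,y^0,y^1)$, where $y^{j\bmod2}=k_{ji}$ on the support of $\omega_j$. Supports of equal parity are at least $H/2$ apart. Interpolate linearly between them, and extend by constants beyond them. This map is $6$-Lipschitz, and $\|a_1(i,0)\|\le2H$.

The second stage is

$$
a_2\big(i,(t,y^0,y^1),x\big)=\Phi(t,x)+\sqrt N\sum_{j=1}^n(1+\chi_j)\,\omega_j\,o_j\,\psi_{ji}(x_{ji})\Big(1-\frac{\|y^{j\bmod2}-k_{ji}\|}\rho\Big)_+,
$$

where

$$
\Phi=\operatorname{dist}(t,[0,nH])+\sum_{j=1}^n\Big((1+\chi_j)\min\{\bar U_j,4H\}-\frac H8\chi_j+16(\|x_j\|-2H)_+\Big).
$$

The function $\Phi$ is $O(\sqrt n)$-Lipschitz. The other sum in $a_2$ has locally at most two nonzero terms. Each is $O(\sqrt N)$-Lipschitz, because $|\psi_{ji}|\le\rho$ cancels the slope $1/\rho$ of the last factor. Thus $\Lambda\lesssim\sqrt N$.

Averaging over the samples gives

$$
f=\Phi+\sum_{j=1}^n(1+\chi_j)\,\omega_j\,o_j\,(U_j-\bar U_j).\tag{B.2}
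$$

We have $f(0)=nH$ and $f\ge-nH/8-8H\kappa$. The initial gap is therefore at most $2nH$.

### B.2 Auxiliary Results

**Lemma B.1.** *If $U_n(x)\ge H/4$, then for every $t$, each element of $\partial_1f(t,x)$ has norm greater than $1/100$.*

*Proof.* Let $\mathcal O$ be the open ball of radius $2$ around $(t,x)$, and write $(t',x')$ for its points. The Clarke subdifferential is the convex hull of limits of gradients, and any null set may be omitted when taking these limits [20, Theorem 2.5.1]. It therefore suffices to find one unit direction along which $f$ has derivative at most $-0.018$ almost everywhere in $\mathcal O$.

In the last sum of (B.2), the derivative in $t$ has size at most $2\cdot(17/H)\cdot2H\kappa=68\kappa$. Differentiating the gates contributes at most $2\cdot(16/H)\cdot2H\kappa=64\kappa$. Both numbers are below $0.001$.

*Case 1: $\|x_k\|>2H+2$ for some $k$.* Move $x_k$ in the direction $-x_k/\|x_k\|$. The penalty $16(\|x_k'\|-2H)_+$ has derivative at most

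$$
-16\,\frac{\|x_k\|-2}{\|x_k\|+2}\le-8.
$$

All other terms contribute at most $2+4+64\kappa<7$.

In the remaining cases, $\|x_j\|\le2H+2$ for all $j$. Then $\bar U_j<4H$ throughout $\mathcal O$, so the truncation in $\Phi$ is inactive. Also $|\bar U_j(x')-U_j(x)|\le3$. Let

$$
\mathcal J=\{0\le j\le n+1:\operatorname{dist}(t,I_j)<2\}.
$$

This set consists of one index or two consecutive indices. Inside $I_j$, the derivative $\partial_t\Phi$ equals $\bar U_j/H-1/8$ for $1\le j\le n$. It equals $-1$ for $j=0$ and $+1$ for $j=n+1$.

*Case 2: $U_j(x)\le H/16$ for all $j\in\mathcal J$.* Then $\partial_tf\le-1/16+0.004$, so increase $t$.

*Case 3: $U_j(x)\ge H/4$ for all $j\in\mathcal J$.* Then $\partial_tf\ge1/8-0.004$, so decrease $t$.

*Case 4: there are $k,l\in\mathcal J$ with $U_k(x)>H/16$ and $U_l(x)<H/4$.* The hypothesis forces $l\le n-1$, and hence $1\le k\le n$. Throughout $\mathcal O$ we have $\omega_k=1$. We also have $o_k=1$, since $|k-l|\le1$ and $\bar U_l\le3H/8$. The two terms $(1+\chi_k)\bar U_k$ and $(1+\chi_k)(U_k-\bar U_k)$ in (B.2) thus sum to $(1+\chi_k)U_k$.

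Move $x_k$ in the direction of $x_k^*-x_k$. This vector is nonzero and has length at most $3H+2$. By convexity,

$$
\langle\nabla U_k(x'),x_k^*-x_k\rangle\le-U_k(x')+2\le-H/16+4.
$$

So $(1+\chi_k)U_k$ has derivative at most $-58.5/3002<-0.019$. Where the penalty on group $k$ is active, it does not increase, because

$$
\big\langle x_k'/\|x_k'\|,\ x_k^*-x_k\big\rangle\le H-2H+2<0.
$$

The other terms depend on $x_k$ only through the gates, which add less than $0.001$. ∎

Now draw all the vectors $v_{ji}$ uniformly from the unit sphere, and all the keys uniformly from the ball of radius $H$, independently.

**Lemma B.2.** *Let $s=\lceil nN/2\rceil$ and $P=(q+1)nN$. The output of any $(q,B)$-protocol satisfies*

$$
\Pr\big(U_n(\hat x)<H/4\big)\le2Pe^{-\sqrt m/2}+2^B\big(P(\rho/H)^{D'}\big)^s.
$$

*Proof.* Fix the shared randomness. Treat the output of Machine 2 as one more query, with an arbitrary fixed sample and activation. Enforce both budgets for all possible oracle answers and received bits.

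*An ideal oracle.* Maintain a set $S$ of *found* pairs, initially empty. Let $p$ be the largest integer in $\{0,\dots,n\}$ such that each of the groups $1,\dots,p$ has more than $N/2$ found pairs.

At a query $(i,(t,y^0,y^1),x)$, repeat the following for as long as possible, recomputing $p$ each time. Add to $S$ the unfound pair $(j,i)$ with smallest $j$ such that

$$
j\le p+1\qquad\text{and}\qquad\|y^{j\bmod2}-k_{ji}\|\le\rho.
$$

Then answer the query using $a_2$, but with $\bar\phi$ replaced by $\phi_0$ and $\psi$ replaced by $0$ for every unfound pair. Given $S$, this answer involves only the vectors and keys of found pairs. At all times, group $p+1$ has at most $N/2$ found pairs, and later groups have none.

Call a run with this oracle *good* if, at each query, every pair not found before that query satisfies $|\langle v_{ji},x_{ji}\rangle|\le\kappa\|x_{ji}\|$.

*Good runs agree with real runs.* By (B.1), near each query we have $\bar\phi_{ji}=\phi_0$ for all unfound pairs. It remains to check that the term of $a_2$ belonging to a pair $(j,i)$ that is still unfound vanishes near the query.

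- If $j\le p+1$, the key is missed by more than $\rho$, so the last factor vanishes.
- If $j\ge p+2$, each actual group among $j-1,j,j+1$ has at least $N/2$ unfound pairs. Since $\phi_0\ge h$, its $\bar U$ is at least $H/2$ near the query. Also $\bar U_{n+1}=H$. Hence $o_j=0$ there.

The real and ideal functions thus coincide near every query. By induction, the two runs are identical.

*Most runs are good.* Condition on all the keys. The stage of Machine 1 does not involve the vectors $v_{ji}$, and the ideal run reads $v_{ji}$ only after $(j,i)$ is found. Given the history before a query, the vectors of unfound pairs are therefore still uniform.

For a uniform unit vector $v\in\mathbb R^m$ and a fixed $z$, we have $\Pr(|\langle v,z\rangle|>\kappa\|z\|)\le2e^{-m\kappa^2/2}$ [21, Lemma 2.2]. By a union bound, the run fails to be good with probability at most $2Pe^{-\sqrt m/2}$.

*Success requires many keys.* Suppose a good run ends with $U_n(\hat x)<H/4$. By (B.1), more than half of the pairs in group $n$ are found. This forces $p=n$, so $|S|\ge s$.

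*Many keys require many bits.* Now condition on all the vectors $v_{ji}$ instead. Fix a string in $\{0,1\}^B$, and run Machine 2 against the ideal oracle with this string as its incoming bits. Record the first $s$ found pairs in order, together with the indices of the queries that find them. There are at most $P^s$ possible records.

Fix a record, and replay Machine 2 with $S$ updated as the record prescribes. The query assigned to a pair depends only on the keys of earlier pairs in the record. Given those keys, the new key lies within $\rho$ of the relevant part of that query with probability at most $(\rho/H)^{D'}$. The record therefore occurs with probability at most $(\rho/H)^{D's}$.

The interactive ideal run agrees with the run on some string. A union bound over strings and records completes the proof. ∎

### B.3 Proof of Theorem 3.2

For a small absolute constant $c\le1/2$, take

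$$
N=\Big\lfloor\frac{cG^2}{\epsilon^2}\Big\rfloor,\qquad n=\Big\lfloor\frac{c\Delta}{\delta\epsilon}\Big\rfloor,\qquad m=\Big\lfloor\frac{d-1}{nN}\Big\rfloor.
$$

Pad the weights and activations with unused coordinates. For $C_*$ large enough, the hypotheses give

$$
2\le n\le N,\quad nN\asymp T_*,\quad m\ge10^{20},\quad nNm\ge d/2,\quad P\le qT_*,\quad2Pe^{-\sqrt m/2}\le\tfrac14.
$$

Rescale the stages to $\delta\,a_1(i,t/\delta)$ and $100\epsilon\delta\,a_2(i,y/\delta,x/\delta)$. The new objective is $100\epsilon\delta f(\cdot/\delta)$. It has $\Lambda\lesssim\epsilon\sqrt N$ and initial gap at most $200\epsilon\delta nH$. For small $c$, these are at most $G$ and $\Delta$ respectively. Also $R\lesssim G\delta$. Every such instance therefore lies in the stated class.

By Lemma B.1, a $(\delta,\epsilon)$-Goldstein stationary output has $U_n<H/4$ in the original coordinates. Lemma B.2 then gives

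$$
\frac14\le2^B\Big(qT_*\big(2\kappa/\sqrt N\big)^{D'}\Big)^s.
$$

We have $(\sqrt N/\kappa)^4=N^2m\ge d/2$. Since $d$ exceeds a large constant, $2\kappa/\sqrt N\le d^{-1/5}$. Moreover $D'\ge D/4$ and $qT_*\le d^{D/40}$. Hence $1/4\le2^Bd^{-Ds/40}$, and

$$
B\ge\frac{nND}{80}\log_2d-2\gtrsim T_*D\ln d.\qquad∎
$$

## C Analysis for Smooth Stages

**Proof of Proposition 3.3.** The buffer error at each step is at most $\tau$. Before backward quantization, the computed gradient therefore differs from the exact sample gradient by at most $(1+\lambda_1)L_2\tau=\sqrt{\mathcal E}$. Backward quantization adds a centered error with second moment at most $(c_Q\lambda_1\ell_2)^2$.

Thus the update direction $g_t$ has bias at most $\sqrt{\mathcal E}$ and variance at most $2\bar\sigma^2+2\mathcal E$. Write $\mu_t=\mathbb E_tg_t$. Smoothness and $\gamma L_f\le1$ give

$$
\begin{aligned}
\mathbb E_tf(x_{t+1})-f(x_t)&\le-\gamma\langle\nabla f(x_t),\mu_t\rangle+\frac\gamma2\|\mu_t\|^2+\gamma^2L_f(\bar\sigma^2+\mathcal E)\\
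&\le-\frac\gamma2\|\nabla f(x_t)\|^2+\frac{3\gamma}2\mathcal E+\gamma^2L_f\bar\sigma^2.
\end{aligned}
$$

Summing over $t$,

$$
\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Delta}{\gamma T}+3\mathcal E+2\gamma L_f\bar\sigma^2\le7\mathcal E.
$$

Let $\nu_t$ be the distance between the exact activation at step $t$ and the exact activation at the previous visit to the same sample. On a first visit, measure the distance from zero. The buffer error at the start of a visit is at most $\nu_t$ plus the error at the end of the previous visit, taken as zero if there is none.

Since $\Psi$ is subadditive, the bounds of Lemma A.1(1) telescope for each sample. The expected total number of forward messages is therefore at most $\frac2{1-c_Q}\sum_t\mathbb E\Psi(\nu_t)$.

Each update of $x^{(1)}$ has expected length at most $2\gamma\lambda_1\ell_2$, and it lies in at most $N$ of the gaps between visits. Hence

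$$
\sum_t\mathbb E\nu_t\le2NT\gamma\lambda_1^2\ell_2+NR/\ell_2.
$$

Jensen's inequality gives the stated bound. ∎

## D Limitations and Future Directions

**Practical bit widths.** These are worst-case complexity results, and we report no experiments. The constants are large. At the scale of billion-parameter models, our bound on the grid version does not show a saving over 32-bit floats.

**Scope of the upper bound.** Theorem 3.1 concerns a modified algorithm, and its costs hold in expectation. It needs shared randomness and known Lipschitz bounds. Unlike Clapping, it keeps per-sample buffers.

**Scope of the lower bound.** Theorem 3.2 treats the last stage as a black box and requires $d$ to exceed the number of steps by a polylogarithmic factor. It does not determine the complexity in low dimension or for specific architectures.
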